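# A SHORT PROOF OF THE COMPLEXITY BOUND FOR THE DOUBLE SMOOTHING TECHNIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double smoothing technique of Devolder, Glineur, and Nesterov minimizes a closed convex function over a bounded closed convex subset of a Hilbert space, subject to a constraint $\mathcal Au\in T$, where $\mathcal A$ is a bounded linear operator and $T$ is bounded, closed, and convex. Their main result assumes that the dual problem has a solution and that a bound on its norm is known. It states that $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations of a fast gradient method, with exact gradients, bring the dual residual, the primal residual, and the infeasibility down to order $\epsilon$, without averaging. We give a short self-contained proof for the same method and the same parameters, with constants at least as good. All three estimates are read off a single chain of inequalities. The proof needs neither the minimizer of the regularized dual function nor any bound on the size of the iterates.

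**Key words.** convex optimization, double smoothing, fast gradient method, primal recovery, complexity bounds

**AMS subject classifications.** 90C06, 90C25, 90C60

## 1. Introduction.

Many large convex problems are difficult only because of a few linear constraints. Suppose that a convex function $J$ is easy to minimize over a set $S$, and that we must also enforce $\mathcal Au\in T$. Attaching a multiplier $z$ to this constraint gives a dual problem with few variables. However, the dual function is usually nonsmooth, and a good dual point need not produce a good primal point.

Devolder, Glineur, and Nesterov [6] overcome these obstacles with two regularizations. One makes the dual function smooth and associates a unique primal point $u_z$ with each $z$. The other makes the dual function strongly convex. Assume that $J$ is closed and convex, that $S$ and $T$ are bounded, closed, and convex, and that a bound on the norm of a dual solution is available. The main result of [6], established in its section 7, is that after $O(\frac1\epsilon\ln\frac1\epsilon)$ fast gradient steps, the last iterate $z$ solves the dual problem with accuracy $\epsilon$, and $u_z$ is optimal and feasible up to $O(\epsilon)$.

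The original proof estimates the norm of the minimizer of the regularized function and its distance to the iterates. It then treats the dual residual, the infeasibility, and the primal residual in turn. Our purpose is to replace this analysis with one line, the chain (5.4) below. This chain holds wherever the regularized gradient is small. Its two ends depend only on the constraint residual, one linearly and the other quadratically, and the primal and dual residuals are trapped between them. The argument combines devices known from [1, 7] and [13], as we explain in section 6.

The paper is organized as follows. Section 2 recalls the fast gradient method, section 3 states the problem, and section 4 describes the two regularizations. The lemmas of sections 2 and 4 are classical, and [6] takes their counterparts from the literature. We prove them so that the whole argument can be checked here. Section 5 contains the theorem and its new proof. Section 6 compares this proof with earlier work.

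## 2. The fast gradient method.

Let $V$ be a real Hilbert space and $0<\kappa\le L$. Consider a differentiable function $F:V\to R$ such that

$$
\frac\kappa2\|y-w\|^2\le F(y)-F(w)-\langle\nabla F(w),y-w\rangle\le\frac L2\|y-w\|^2\qquad\forall y,w\in V. \tag{2.1}
$$

The upper bound gives

$$
F\Big(w-\frac1L\nabla F(w)\Big)\le F(w)-\frac1{2L}\|\nabla F(w)\|^2. \tag{2.2}
$$

Put $\alpha=\sqrt{\kappa/L}$. Nesterov's method [10] starts from $w_0=z_0$ and computes

$$
z_{k+1}=w_k-\frac1L\nabla F(w_k),\qquad w_{k+1}=z_{k+1}+\frac{1-\alpha}{1+\alpha}(z_{k+1}-z_k). \tag{2.3}
$$

We state its rate of convergence [10, Theorem 2.2.3] with an arbitrary comparison point. The proof is a standard potential function argument (see [2, 5, 8]).

**Lemma 2.1.** *For all $y\in V$ and $k\ge0$,*

$$
F(z_k)-F(y)\le(1-\alpha)^k\Big[F(z_0)-F(y)+\frac\kappa2\|z_0-y\|^2\Big].
$$

*Proof.* After translating the variable and adding a constant to $F$, we may assume that $y=0$ and $F(0)=0$. Define

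$$
p_k=(1+\alpha)w_k-z_k,\qquad E_k=F(z_k)+\frac L2\|p_k\|^2 .
$$

Since $p_0=\alpha z_0$, the bracket in the statement equals $E_0$. It therefore suffices to show that $E_{k+1}\le(1-\alpha)E_k$.

Let $G=\nabla F(w_k)$ and $q=w_k-(1-\alpha)z_k$. By (2.3), $p_{k+1}=z_{k+1}-(1-\alpha)z_k=q-G/L$. Expanding the square and using (2.2), we get

$$
E_{k+1}\le F(w_k)-\langle G,q\rangle+\frac L2\|q\|^2 .
$$

We have $q=(1-\alpha)(w_k-z_k)+\alpha w_k$. Hence the lower bound in (2.1), written for $w=w_k$ at the points $z_k$ and $0$, gives

$$
F(w_k)-\langle G,q\rangle\le(1-\alpha)F(z_k)-\frac{\alpha\kappa}2\|w_k\|^2 .
$$

We also have $q=(1-\alpha)p_k+\alpha(\alpha w_k)$. Hence convexity of the squared norm and $L\alpha^2=\kappa$ give

$$
\frac L2\|q\|^2\le(1-\alpha)\frac L2\|p_k\|^2+\frac{\alpha\kappa}2\|w_k\|^2 .
$$

Adding the last two inequalities completes the proof. ∎

## 3. The problem and its dual.

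We consider the problem

$$
P^*=\inf\{J(u):\ u\in S,\ \mathcal Au\in T\}. \tag{3.1}
$$

Here $U$ and $V$ are real Hilbert spaces, and $\mathcal A:U\to V$ is a bounded linear operator. The sets $S\subset U$ and $T\subset V$ are nonempty, bounded, closed, and convex. The function $J:U\to R\cup\{+\infty\}$ is closed, convex, and finite at some point of $S$. We identify $V^*$ with $V$ by the Riesz isometry. In [6] the space $V$ is finite-dimensional, but we will not use this.

The dual problem consists in minimizing

$$
\theta(z)=\sup_{u\in S,\ x\in T}\{\langle x-\mathcal Au,z\rangle-J(u)\} \tag{3.2}
$$

over $V$. As in [6, (7.2)], we assume that it has a solution $z^*$ and that we know a number $D_D>0$ with

$$
\|z^*\|\le D_D. \tag{3.3}
$$

Write $\theta^*=\theta(z^*)$ and $D^*=-\theta^*$. Taking a feasible $u$ and $x=\mathcal Au$ in (3.2) shows that $D^*\le P^*$. Finally, let $D_S,D_T>0$ be upper bounds for $\frac12\|u\|^2$ on $S$ and for $\frac12\|x\|^2$ on $T$.

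## 4. The two regularizations.

Fix $\epsilon>0$. We use the parameters of [6, (7.7)]:

$$
\mu=\frac{\epsilon}{4D_S},\qquad\rho=\frac{\epsilon}{4D_T},\qquad\kappa=\frac{\epsilon}{2D_D^2},\qquad\text{and}\qquad L=\frac1\rho+\frac{\|\mathcal A\|^2}\mu+\kappa. \tag{4.1}
$$

Define

$$
\ell(u,x,z)=\langle x-\mathcal Au,z\rangle-J(u)-\frac\mu2\|u\|^2-\frac\rho2\|x\|^2,
$$

$$
f(z)=\sup_{u\in S,\ x\in T}\ell(u,x,z),\qquad F(z)=f(z)+\frac\kappa2\|z\|^2 .
$$

The functions $f$ and $F$ are denoted by $\theta_{\rho,\mu}$ and $\theta_{\rho,\mu,\kappa}$ in [6]. Since $\mu D_S+\rho D_T=\epsilon/2$, we have

$$
f(z)\le\theta(z)\le f(z)+\frac\epsilon2\qquad\forall z\in V. \tag{4.2}
$$

The next lemma is Nesterov's smoothing theorem [11, Theorem 1], in the form that we need.

**Lemma 4.1.** *The supremum defining $f(z)$ is attained at a unique pair $(u_z,x_z)$. Moreover, $\nabla f(z)=x_z-\mathcal Au_z$, and $F$ satisfies (2.1).*

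*Proof.* The function $\ell(\cdot,\cdot,z)$ is concave and upper semicontinuous, hence weakly upper semicontinuous. It thus has a maximizer $(u_z,x_z)$ on the weakly compact set $S\times T$. By strong concavity,

$$
\ell(u,x,z)\le f(z)-\frac\mu2\|u-u_z\|^2-\frac\rho2\|x-x_z\|^2\qquad\forall(u,x)\in S\times T,
$$

so the maximizer is unique. Let $g=x_z-\mathcal Au_z$ and $h\in V$. Add to this inequality the identity

$$
\langle x-\mathcal Au,h\rangle=\langle g,h\rangle+\langle x-x_z,h\rangle-\langle\mathcal A(u-u_z),h\rangle .
$$

Applying $ab-\frac c2a^2\le\frac{b^2}{2c}$ with $c=\rho$ and $c=\mu$, and maximizing over $(u,x)$, we obtain

$$
f(z+h)\le f(z)+\langle g,h\rangle+\frac{L-\kappa}2\|h\|^2 .
$$

In the other direction, $f(z+h)\ge\ell(u_z,x_z,z+h)=f(z)+\langle g,h\rangle$. These two bounds show that $\nabla f(z)=g$, and they become (2.1) when $\frac\kappa2\|\cdot\|^2$ is added to $f$. ∎

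## 5. Primal and dual accuracy in $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations.

Let $d(\cdot,T)$ denote the distance to $T$, and put

$$
Q=\frac L\kappa=1+\frac{8D_D^2}{\epsilon^2}\big(D_T+D_S\|\mathcal A\|^2\big),\qquad\Delta=\theta(0)-\theta^*+\frac\epsilon2 .
$$

**Theorem 5.1.** *Under the assumptions of section 3, apply method (2.3) to $F$, with parameters (4.1) and $z_0=0$. For every*

$$
k\ge\sqrt Q\,\ln\frac{4Q\Delta}\epsilon=O\Big(\frac1\epsilon\ln\frac1\epsilon\Big), \tag{5.1}
$$

*the iterate $z=z_k$ and the point $u_z\in S$ satisfy*

$$
\theta(z)-\theta^*\le\epsilon,\qquad d(\mathcal Au_z,T)\le\|\nabla f(z)\|\le\frac{3\epsilon}{2D_D},\qquad-\frac{3\epsilon}2\le J(u_z)-D^*\le\frac{3\epsilon}4. \tag{5.2}
$$

*In addition, for every $k\ge0$,*

$$
\theta(z_k)-\theta^*\le\frac{3\epsilon}4+\Delta e^{-k/\sqrt Q}. \tag{5.3}
$$

We first show that (5.2) holds wherever $\nabla F$ is small, and then count the iterations needed to reach such a point.

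### 5.1. One chain of inequalities.

**Lemma 5.2.** *Every $z\in V$ with $\|\nabla F(z)\|^2\le\kappa\epsilon/2$ satisfies (5.2).*

*Proof.* Let $g=\nabla f(z)=x_z-\mathcal Au_z$ and $t=D_D\|g\|/\epsilon$, so that $\|g\|^2/(2\kappa)=\epsilon t^2$. Then

$$
\boxed{\;-\epsilon t\ \le\ J(u_z)+\theta^*\ \le\ J(u_z)+\theta(z)\ \le\ \langle g,z\rangle+\frac\epsilon2\ \le\ \epsilon\Big(\frac34-t^2\Big).\;} \tag{5.4}
$$

From left to right, the four inequalities hold for the following reasons.

1. Taking $(u,x)=(u_z,x_z)$ in the definition of $\theta(z^*)$ gives $J(u_z)+\theta^*\ge\langle g,z^*\rangle\ge-D_D\|g\|$.
2. The point $z^*$ minimizes $\theta$.
3. By (4.2), $\theta(z)-\frac\epsilon2\le f(z)=\ell(u_z,x_z,z)\le\langle g,z\rangle-J(u_z)$.
4. By hypothesis, $\|g\|^2+2\kappa\langle g,z\rangle\le\|g+\kappa z\|^2\le\kappa\epsilon/2$. Divide by $2\kappa$.

The right end of (5.4) minus the left end equals $\epsilon[1-(t-\frac12)^2]$. Therefore

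$$
0\le\theta(z)-\theta^*\le\epsilon\Big[1-\Big(t-\frac12\Big)^2\Big],
$$

which gives both $\theta(z)-\theta^*\le\epsilon$ and $t\le\frac32$. Since $x_z\in T$, we get $d(\mathcal Au_z,T)\le\|g\|\le\frac{3\epsilon}{2D_D}$. Finally, the second member of (5.4) is $J(u_z)-D^*$, which thus lies between $-\frac32\epsilon$ and $\frac34\epsilon$. ∎

### 5.2. Counting the iterations.

*Proof of Theorem 5.1.* Since $z_0=0$, the bracket in Lemma 2.1 equals $f(0)-f(y)$, which is at most $\Delta$ by (4.2). Hence

$$
F(z_k)-F(y)\le\Delta e^{-k/\sqrt Q}\qquad\forall y\in V. \tag{5.5}
$$

Choose $y=z_k-\frac1L\nabla F(z_k)$. Then

$$
\|\nabla F(z_k)\|^2\overset{(2.2)}{\le}2L\Delta e^{-k/\sqrt Q}\overset{(5.1)}{\le}\frac{\kappa\epsilon}2,
$$

and Lemma 5.2 gives (5.2). For (5.3), choose $y=z^*$ in (5.5), and note that $F(z_k)\ge\theta(z_k)-\frac\epsilon2$ and $F(z^*)\le\theta^*+\frac\epsilon4$ by (4.2) and (3.3). ∎

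*Remark 1.* One can replace $D^*$ with $P^*$ in (5.2). Indeed, as $\epsilon\to0$, the primal points given by the theorem have a weak cluster point $\bar u\in S$. The functions $J$ and $d(\mathcal A\,\cdot,T)$ are weakly lower semicontinuous, so $\mathcal A\bar u\in T$ and $J(\bar u)\le D^*\le P^*$. Thus $P^*=D^*$.

*Remark 2.* In the proof of (5.2), the bound (3.3) enters only through the first inequality of (5.4). So if $D_D>0$ is merely a guess, the estimate $J(u_{z_k})\le P^*+\frac34\epsilon$ still holds under (5.1). To obtain infeasibility at most $\eta>0$ as well, one can restart in the manner of [6, section 8]: begin with $D_D=\frac{3\epsilon}{2\eta}$, and double it after each run that ends with $\|\nabla f(z_k)\|>\eta$. By (5.2), the procedure stops no later than the first run with $D_D\ge\|z^*\|$.

## 6. Comparison with earlier proofs and conclusion.

Theorem 5.1 contains the result of [6, section 7]. The estimates compare as follows.

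| Quantity | Bound in [6] | Theorem 5.1 |
|---|---|---|
| $\theta(z_k)-\theta^*$, for all $k$ | $\frac34\epsilon+5\Delta e^{-k/(2\sqrt Q)}$ | $\frac34\epsilon+\Delta e^{-k/\sqrt Q}$ |
| Final $\lVert\nabla f(z_k)\rVert$ and infeasibility | $2\epsilon/D_D$ | $\frac32\epsilon/D_D$ |
| Final $\lvert J(u_{z_k})-D^*\rvert$ | $2(1+2\sqrt3)\epsilon$ | $\frac32\epsilon$ |

No extra iterations are needed: the gradient estimate of [6, section 7.2] reaches its target at the threshold (5.1) with $14+8\sqrt3$ in place of $4$.

The proof in [6] is built around the minimizer $z_{DS}^*$ of $F$. It bounds $\|z_{DS}^*\|$ in two ways. It also estimates $\|z_k-z_{DS}^*\|$, $\|z_{DS}^*\|^2-\|z_k\|^2$, and $\|z_k\|$, and uses these bounds in three successive arguments. Boţ and Hendrich [3, 4] follow the same plan for sums of two convex functions. None of these quantities has to be estimated in our proof.

Avoiding them also removes a faulty step. All three arguments in [6] use the bound $\|z_k-z_{DS}^*\|\le\|z_0-z_{DS}^*\|$, which is stated without proof in [6, (2.5)] for general smooth strongly convex functions. In that generality it fails for method (2.3). Take $V=R$, with $F(z)=50z^2$ for $z\ge0$ and $F(z)=z^2/2$ for $z\le0$, so that $L=100$, $\kappa=1$, and the minimizer is $0$. Starting from $z_0=1$, the method gives $z_1=0$, $z_2=-0.81$, and $z_3=-1.458$. Theorem 5.1 shows that the main result of [6] is unaffected.

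The use of regularization to obtain a small dual gradient, and from it a primal point, is also discussed by Nesterov [12]. For strongly convex primal objectives, it is developed by Necoara and Patrascu [9] and by Gasnikov and coauthors [1, 7]. We owe to the latter line of work the idea of controlling $\langle g,z\rangle$ by expanding $\|g+\kappa z\|^2$. In analyses of this kind, the infeasibility is usually handled separately, through $\|g\|\le\|\nabla F(z)\|+\kappa\|z\|$ and a bound on $\|z\|$. Keeping the term $\|g\|^2$ in the expansion makes that separate argument unnecessary.

The closest result to Lemma 5.2 that we know is due to Tran-Dinh, Fercoq, and Cevher [13, Lemma 1]. For equality constraints, it turns a bound on a smoothed duality gap into bounds on the primal residual and the infeasibility. Our comparison of a linear lower bound with a quadratic upper bound is the same device. In [13], the smoothed gap is reduced by algorithms designed for that purpose. Here, the last two inequalities of (5.4) control it at the point $u_z$ by $\|\nabla F(z)\|$ alone, and placing $\theta(z)$ inside the chain gives the dual estimate as well.

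Our contribution is this combination. Given the two classical lemmas of sections 2 and 4, it reduces the analysis of the double smoothing method to the chain (5.4) and two choices of $y$ in (5.5).
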